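# Memory Limits of Skew Acceleration: A $d^{3/2}$ Law for Parallel Langevin Chains on Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract:** A skew-symmetric matrix can accelerate Langevin dynamics, but a dense one needs $d^2$ entries in dimension $d$. Futami, Iwata, Ueda and Sato proposed avoiding this cost by coupling $N$ parallel chains. We determine how much memory this idea can save for constant skew matrices, continuous time and Gaussian targets with a fixed condition number. A matrix that carries $b$ bits about a randomly oriented target cannot raise the relaxation rate above the harmonic mean of the Hessian eigenvalues by a fixed factor unless $b\gtrsim d^2/\min\{N,d,1+\alpha^2\}$, where $\alpha$ bounds the interaction strength. Conversely, for $\log d\lesssim N\le d$, we construct a randomized coupling with polynomially large $\alpha$ that stores $\mathcal O(d\log d/N)$ eigenvectors and attains any fixed fraction below one of the optimal rate, which is the arithmetic mean. When the two means are separated, the least total memory of the matrix and the chains for near-optimal acceleration is therefore $d^{3/2}$, up to a factor of order $\log^2d$.

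**Keywords:** Markov Chain Monte Carlo; Langevin dynamics; non-reversible dynamics; ensemble sampling; memory lower bounds

## 1. Introduction

Langevin dynamics (LD) is a standard tool for sampling from high-dimensional distributions. Adding a skew-symmetric multiple of the gradient to its drift preserves the target and can speed up convergence [1,2]. For a Gaussian target with Hessian $H$, this skew acceleration can raise the rate from the smallest eigenvalue of $H$ to $\operatorname{tr}H/d$, and no further [3]. The known optimal matrices [3,4] are dense and are computed from the whole of $H$.

Futami et al. [5] identified the storage of the skew matrix as a main practical obstacle. Building on [6], they ran $N$ chains and coupled them by $J_0\otimes I_d$, which needs only $N^2$ entries. This leaves a basic question open. Can parallel chains deliver the full acceleration with less than quadratic memory, and if so, with how little?

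We answer this question for Gaussian targets. Throughout, the skew matrix is constant and time is continuous. In this summary, the condition number $\kappa$ and the relative accuracy of the rate are fixed.

**Our contribution 1:** We prove a lower bound for every way of encoding the skew matrix. With $N$ chains and interaction strength at most $\alpha$, a relaxation rate above the harmonic mean of the eigenvalues by a fixed factor requires $\Omega(d^2/\min\{N,d,1+\alpha^2\})$ bits about a randomly oriented target. Quadratic memory is thus necessary if either $N$ or $\alpha$ is bounded. We also give a version for the underdamped dynamics, and one for the spectral gap on a two-level spectrum.

**Our contribution 2:** We match the dependence on $N$ up to logarithms, using a polynomially large $\alpha$. About $\sqrt d$ chains that share about $\sqrt d$ eigenvectors of $H$ converge at nearly the optimal rate $\operatorname{tr}H/d$, although the coupling knows nothing else about the remaining eigenvectors. When the harmonic and arithmetic means are separated, the resulting total memory $d^{3/2}$ is optimal up to logarithms.

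**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1$ is the trace norm. For a square matrix, $\operatorname{Re}M=(M+M^*)/2$. Bold letters denote $\mathbf M=I_N\otimes M$. The letters $c$ and $C$ denote positive universal constants.

## 2. Preliminaries

This section fixes the dynamics, the measures of speed and the memory model.

### 2.1. Skew Parallel LD

**Assumption 1.** *(Gaussian target) The potential is $U(x)=x^\top Hx/2$, where $H=Q\Lambda Q^\top$, $Q=(q_1,\dots,q_d)\in SO(d)$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For some $\kappa\ge2$, we have $0<\lambda_1\le\dots\le\lambda_d\le\kappa\lambda_1$.*

We set $K=H^{-1}$ and write the harmonic and arithmetic means of the eigenvalues as
$$\lambda_{\rm H}=d/\operatorname{tr}K,\qquad \lambda_{\rm A}=\operatorname{tr}H/d .$$
At unit temperature, the skew parallel LD (S-PLD) of [5,6] is
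$$dX_t=-(I+\alpha J)\mathbf HX_t\,dt+\sqrt2\,dw_t,\qquad X_t\in\mathbb R^{Nd}. \tag{1}$$
Here $\alpha\ge0$, and $J$ is a real skew matrix of size $Nd$ with $\|J\|\le1$. The stationary measure is $\pi^{\otimes N}$, where $\pi=\mathcal N(0,K)$.

### 2.2. Convergence Speed

Let $B=\mathbf H^{1/2}(I+\alpha J)\mathbf H^{1/2}$ be the drift matrix in whitened coordinates. By [7], the law $\mu_t$ of $X_t$ satisfies
$$\sup_{\mu_0}\frac{\chi^2(\mu_t\|\pi^{\otimes N})}{\chi^2(\mu_0\|\pi^{\otimes N})}=\|e^{-tB}\|^2 .$$
We use the *relaxation rate* and the *spectral gap* [8],
$$r(\alpha J)=\Big(\int_0^\infty\|e^{-tB}\|\,dt\Big)^{-1},\qquad m(\alpha J)=\min\{\operatorname{Re}z:z\in\operatorname{spec}B\}. \tag{2}$$
They satisfy $\lambda_1\le r\le m\le\lambda_{\rm A}$, where the last inequality follows from $\operatorname{tr}B=N\operatorname{tr}H$. By submultiplicativity, $1/r$ agrees with the $L^2$ relaxation time [9] up to a factor of $e$.

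**Remark 1.** *For $J=J_0\otimes I_d$, the matrix $B=(I+\alpha J_0)\otimes H$ is normal, and its eigenvalues have real parts $\lambda_1,\dots,\lambda_d$. Hence $r=m=\lambda_1$ for all $J_0$ and $\alpha$. The strict acceleration stated in Lemma 1 of [5] therefore fails for Gaussian targets.*

### 2.3. Memory Model

**Definition 1.** *An $(N,b)$-scheme is a list of at most $2^b$ pairs $(\alpha,J)$ as in Equation (1). The list may depend on $\Lambda$ and on random numbers independent of $Q$. After seeing $H$, the scheme selects a pair by an arbitrary rule. Its total memory is $b+Nd$.*

Thus $b$ counts the stored bits that depend on the orientation of the target, and each coordinate of each chain counts as one unit. Sparse, low-rank and Kronecker formats with finite-precision parameters are all covered. Computation and target-independent data are free, which only strengthens a lower bound. Our construction uses only $\mathcal O(b+Nd)$ bits of such data.

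## 3. Theoretical Analysis of the Memory Cost

In this section, $Q$ is uniformly distributed on $SO(d)$.

### 3.1. Limit on the Relaxation Rate

**Theorem 1.** *Under Assumption 1, let $\varepsilon\in(0,1/2]$, $a\in[0,\infty]$, $c_1=c\,\varepsilon^7\kappa^{-30}$ and $d\ge1/c_1$. For any $(N,b)$-scheme, with probability at least*
$$1-2^b\exp\Big(-\frac{c_1d^2}{\min\{N,d,1+a^2\}}\Big), \tag{3}$$
*every listed matrix $J$ satisfies $r(\alpha J)\le\lambda_{\rm H}/(1-\varepsilon)$ for all finite $\alpha\in[0,a]$.*

The proof is in Appendix B. The conclusion covers unlisted values of $\alpha$, so the strength may be tuned to the target at no memory cost. We have not optimized $c_1$.

The idea is that the slowest rotations of $J$ form a bottleneck. A small multiple of $d$ of these modes sees the average variance $1/\lambda_{\rm H}$, unless the modes are unusually well aligned with the target. Spread over $N$ chains, they involve at least of order $d/N$ directions of $\mathbb R^d$. Aligning one direction costs of order $d$ bits.

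### 3.2. Limit on the Spectral Gap

Since $B$ need not be normal, $m$ can exceed $r$. The next theorem shows that this does not remove the obstruction.

**Theorem 2.** *Let $\kappa\ge2$, and let half of the eigenvalues of $H$ equal $1$ and half equal $\kappa$. There is $c_2>0$, depending only on $\kappa$, such that the following holds for $d\ge1/c_2$. For any $(N,b)$-scheme whose strengths are at most $a\in[0,\infty]$, with probability at least*
$$1-2^{b+1}\exp\Big(-\frac{c_2d^2}{\min\{N,d,1+a^2\}}\Big),$$
*every listed pair satisfies $m(\alpha J)\le20\kappa^{3/4}$.*

See Appendix C for the proof. The optimal gap for this target is $(1+\kappa)/2$, so the loss is unbounded as $\kappa$ grows.

### 3.3. Extension to Underdamped Dynamics

With unit mass, the skew parallel underdamped LD (S-PULD) of [5] reads
$$dX_t=V_t\,dt+\alpha J\mathbf HX_t\,dt,\qquad dV_t=-\mathbf HX_t\,dt-(\gamma I+J')V_t\,dt+\sqrt{2\gamma}\,dw_t, \tag{4}$$
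where $J'$ is skew. We define its relaxation rate by Equation (2), using its whitened drift matrix.

**Corollary 1.** *In Theorem 1, take $\varepsilon=1/2$ and $a=\infty$. With at least the probability in Equation (3), the relaxation rate of S-PULD is at most $\sqrt{\lambda_{\rm H}}$ for every listed $J$, all $\alpha\ge0$, all $\gamma>0$ and all skew $J'$.*

The proof is in Appendix B.4. The matrix $J'$ may depend on the target without restriction.

## 4. Memory-Optimal Algorithm for Skew Acceleration

We now construct a scheme that matches Theorem 1 with $a=\infty$ up to logarithms.

### 4.1. Choosing J

Given $\varepsilon\in(0,1/2]$, set $\zeta=\varepsilon/9$ and, for a sufficiently large universal constant $C_0$,
$$p=\Big\lceil\frac{\log\kappa}{\zeta}\Big\rceil,\quad n_0=\Big\lceil C_0\Big(\frac\kappa\zeta\Big)^4\log(Nd)\Big\rceil,\quad \ell=\Big\lceil\frac{8\kappa n_0d}{\zeta^2N}\Big\rceil,\quad y_0=\frac{2\kappa}\zeta .$$
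We store only the top $\ell$ eigenvectors of $H$. Chain $j$ receives the scale $Y_j=(1+j/(pn_0))^p$ and the matrix
$$D_j=Y_j\Big(I-\sum_{i>d-\ell}q_iq_i^\top\Big)+y_0\sum_{i>d-\ell}\frac{\lambda_1}{\lambda_i}q_iq_i^\top . \tag{5}$$
Let $\Pi_1,\dots,\Pi_N$ be independent. Each is a uniformly random cyclic shift of the $d$ coordinates times an independent diagonal matrix of uniform random signs. With $F_j=\Pi_jD_j^{1/2}$, define the $d\times d$ blocks
$$\tilde J_{jk}=\operatorname{sgn}(j-k)\,F_j^\top F_k . \tag{6}$$
This is a Kronecker coupling applied after each chain has been rescaled and scrambled. We obtain $J$ by rounding the stored numbers and normalizing $\tilde J$. Algorithm 1 applies $\tilde J$ in $\mathcal O(N\ell d)$ operations without forming it.

**Algorithm 1** Multiplication by $\tilde J$

**Input:** gradients $g_1,\dots,g_N\in\mathbb R^d$

1. Compute $u_j=F_jg_j$ for all $j$, and set $\phi=-\sum_ju_j$.
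2. For $j=1,\dots,N$, output $(\tilde Jg)_j=F_j^\top(\phi+u_j)$ and update $\phi\leftarrow\phi+2u_j$.

The design can be understood as follows. Under strong coupling, each mode decays at the average curvature that it visits [10]. Direction $i\le d-\ell$ of chain $j$ responds at frequencies near $\lambda_iY_j$. Because the scales grow slowly, flat directions of one chain resonate with stiff directions of earlier chains, and the curvatures are averaged almost uniformly. This mechanism needs no information about the target, but it fails for the first few chains. Their flat directions are served instead by the stored stiff directions, of which the ensemble holds $N\ell\gg d$ copies.

### 4.2. Convergence Guarantee

**Theorem 3.** *Under Assumption 1, let $\varepsilon\in(0,1/2]$ and $\min\{N,d\}\ge C(\kappa/\varepsilon)^7\log(Nd)$. The construction gives an $(N,b)$-scheme with*
$$b\le C\Big(\frac\kappa\varepsilon\Big)^7\frac{d^2\log^2(Nd)}{\min\{N,d\}},\qquad \alpha\le(Nd)^{C\varepsilon^{-1}\log\kappa},$$
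*such that for every $Q$, with probability at least $1-1/d$ over the $\Pi_j$,*
$$\|e^{-tB}\|\le(1+\varepsilon)\,e^{-(1-\varepsilon)\lambda_{\rm A}t}\qquad\text{for all }t\ge0. \tag{7}$$
*The complete description of $J$ takes $\mathcal O(b+Nd)$ bits.*

The proof is in Appendix D.

**Remark 2.** *With $D_j=I$, the same proof gives Equation (7) with $\lambda_{\rm H}$ in place of $\lambda_{\rm A}$ and with $b=0$ (Appendix D.4). The threshold $\lambda_{\rm H}$ in Theorem 1 is therefore sharp.*

### 4.3. Trade-Off between Memory and the Number of Chains

We call a scheme *successful* if, for every $Q$, it achieves $r\ge(1-\varepsilon)\lambda_{\rm A}$ with probability at least $1/2$.

**Corollary 2.** *Under Assumption 1, fix $\kappa$ and $\varepsilon\in(0,1/2]$, and suppose $\lambda_{\rm H}<(1-\varepsilon)^2\lambda_{\rm A}$. There are $c',C'>0$, depending only on $\kappa$ and $\varepsilon$, such that for $d\ge C'$:*

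*(i) If $C'\log d\le N\le d$, the least $b$ of a successful $(N,b)$-scheme lies between $c'd^2/N$ and $C'd^2\log^2d/N$.*

*(ii) Over all $N\ge1$, the least total memory of a successful scheme lies between $c'd^{3/2}$ and $C'd^{3/2}\log^2d$.*

*For the spectrum of Theorem 2, both statements also hold with $m$ in place of $r$, provided $20\kappa^{3/4}<(1-\varepsilon)(1+\kappa)/2$.*

**Proof.** A successful scheme succeeds with probability at least $1/2$ for uniform $Q$. Theorem 1 then gives $b+1\ge c_1d^2/N$, and hence $b+Nd\ge2\sqrt{c_1}\,d^{3/2}-1$. For $m$, use Theorem 2 instead. The upper bounds follow from Theorem 3 with $\varepsilon/2$, taking $N=\lceil\sqrt d\,\rceil$ in (ii), and from $m\ge r$. □

The same argument shows that a successful scheme of total memory $d^{3/2+o(1)}$ must have $N=d^{1/2+o(1)}$ and must use strengths of at least $d^{1/4-o(1)}$. Some polynomial growth of $\alpha$ is thus unavoidable.

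## 5. Related Work

### 5.1. Relation to Non-Reversible Methods

Hwang et al. [1] studied the acceleration of Gaussian diffusions, and Lelièvre et al. [3] constructed matrices with gap $\lambda_{\rm A}$. Zhu et al. [4] selected among these matrices by minimizing a proxy for the discretization error. Their solution also has the pattern $\operatorname{sgn}(j-k)$, but across a full target-dependent basis of a single chain. These works do not constrain memory.

The large-drift averaging behind our construction is studied in [10]. Arnold and Signorello [11] used large skew drifts to bring the prefactor close to one. Bounding relaxation times through resolvents, as in Appendix B.1, is also established practice; see [9]. To our knowledge, the memory lower bounds and the coupling in Equation (6) are new.

### 5.2. Relation to Ensemble Methods and Memory Bounds

The closest works are [5,6], which introduced S-PLD and its memory-efficient form. Other ensemble methods couple the noise of the chains [12]. Maunu and Yao [13] reduce the cost of preconditioning by working in subspaces. Query lower bounds for sampling [14] and memory lower bounds for convex optimization [15] concern general oracle algorithms. Our bounds concern the dynamics in Equations (1) and (4). They do not cover preconditioning, or skew matrices that vary with time or position.

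## 6. Conclusions

For Gaussian targets with a fixed condition number and separated harmonic and arithmetic means, near-optimal skew acceleration of one chain needs quadratic memory. Parallel chains lower the total to $d^{3/2}$, up to logarithms, and no constant skew matrix does better.

These are continuous-time results. Our construction is stiff, and we claim no gain in gradient evaluations after discretization. The smallest strength compatible with memory $d^{3/2}$ and the best exponent of $\kappa$ in Theorem 2 remain open.

## Appendix A. Additional Backgrounds

### Appendix A.1. Concentration Inequalities

We use two published results.

*Concentration on $SO(d)$* ([16], Theorem 5.17). There is a universal $c_0\in(0,1]$ with the following property. If $d\ge3$ and a smooth function $f$ satisfies $|\dot f|\le L_f\|\dot Q\|_F$ along all curves in $SO(d)$, then
$$\mathbb P(f-\mathbb Ef\ge t)\le\exp(-c_0dt^2/L_f^2). \tag{A1}$$

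*Matrix Freedman inequality* [17]. Let $\Delta_j$ be Hermitian $d\times d$ martingale differences with $\|\Delta_j\|\le L$ and $\|\sum_j\mathbb E_{j-1}\Delta_j^2\|\le\sigma^2$. Then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_j\Delta_j\Big)\ge t\Big)\le d\exp\Big(-\frac{t^2/2}{\sigma^2+Lt/3}\Big). \tag{A2}$$

### Appendix A.2. Resolvents of Skew Matrices

**Lemma A1.** *Let $S$ be real skew, let $\Sigma\succ0$ be real symmetric, and put $R=(\Sigma+S)^{-1}$. Then*
$$\operatorname{Re}R=R\Sigma R^\top=R^\top\Sigma R=(\Sigma+S^\top\Sigma^{-1}S)^{-1}.$$
*If $L^{-1}\Sigma\preceq\Sigma'\preceq L\Sigma$, then $L^{-1}\operatorname{Re}R\preceq\operatorname{Re}(\Sigma'+S)^{-1}\preceq L\operatorname{Re}R$.*

**Proof.** The first two equalities follow from $R^{-1}+R^{-\top}=2\Sigma$. The inverse of $R\Sigma R^\top$ is $(\Sigma-S)\Sigma^{-1}(\Sigma+S)$, which gives the third. The comparison follows from the third expression. □

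**Lemma A2.** *Let $S$ be a fixed real skew matrix of size $Nd$, and put $s=\operatorname{tr}(I+S^\top S)^{-1}$. Let $\Sigma=Q\Sigma_0Q^\top$ and $M=QM_0Q^\top$, where $\Sigma_0,M_0$ are symmetric, $L^{-1}I\preceq\Sigma_0\preceq LI$ and $\|M_0\|\le L$. Put $R=(\mathbf\Sigma+S)^{-1}$ and $f=\operatorname{tr}(\mathbf MR)$. Then $\operatorname{tr}R\ge s/L$ and $\|R\|_F\le L\sqrt s$. For $u>0$ and either sign,*
$$\mathbb P\big(\pm(f-\mathbb Ef)\ge us\big)\le\exp\Big(-\frac{c_0u^2}{16L^8}\,d\max\{1,s/N\}\Big).$$

**Proof.** Lemma A1 gives $s/L\le\operatorname{tr}R\le Ls$ and $\|R\|_F^2\le L\operatorname{tr}R$. Also $\|R\|\le L$. Along a curve,
$$\dot f=\operatorname{tr}(\dot{\mathbf M}\operatorname{Re}R)-\operatorname{tr}(\dot{\mathbf\Sigma}\,R\mathbf MR).$$
Both $\operatorname{Re}R$ and $R\mathbf MR$ have trace norm at most $L^3s$ and Frobenius norm at most $L^3\sqrt s$. For any $d\times d$ matrix $E$ and any $Z$ of size $Nd$,
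$$|\operatorname{tr}(\mathbf EZ)|\le\|E\|_F\min\{\|Z\|_1,\sqrt N\|Z\|_F\}. \tag{A3}$$
Since $\|\dot M\|_F,\|\dot\Sigma\|_F\le2L\|\dot Q\|_F$, Equation (A1) applies with $L_f=4L^4\min\{s,\sqrt{Ns}\}$. □

## Appendix B. Proofs of Theorem 1 and Corollary 1

By conditioning on the list and taking a union bound, it suffices to treat one fixed $J$. We rescale $H$ so that $\lambda_{\rm H}=1$. Then $\kappa^{-1}I\preceq K\preceq\kappa I$, and $X=K-I$ satisfies $\operatorname{tr}X=0$, $\mathbb EX=0$ and $\|X\|\le\kappa$. Set
$$\delta=\frac{\varepsilon^2}{100\kappa^{10}},\qquad c_1=\frac{c_0\varepsilon\delta^3}{10},\qquad A_\theta=(I+\theta^2J^\top J)^{-1},\qquad s(\theta)=\operatorname{tr}A_\theta .$$
The hypothesis on $d$ implies $d\ge2/\delta$.

### Appendix B.1. A Deterministic Bound

With the convention $\infty\cdot0=0$, define
$$T_a=\sup_{y\in\mathbb R,\ v\in\mathbb C^{Nd}\setminus\{0\}}\frac{v^*\mathbf Kv}{\|v\|^2+a^2\|(J+\mathrm iy\mathbf K)v\|^2}.$$

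**Lemma A3.** *For finite $\alpha\le a$, $\theta>0$ and $R=(\mathbf K+\theta J)^{-1}$,*
$$1/r(\alpha J)\ge T_a\ge T_\infty\ge\operatorname{tr}(\mathbf KR)/\operatorname{tr}R .$$

**Proof.** The matrix $G=\alpha(J+\mathrm iy\mathbf K)$ is skew-Hermitian, so
$$\operatorname{Re}(B+\mathrm i\alpha y)^{-1}=\mathbf K^{1/2}(I+G^*G)^{-1}\mathbf K^{1/2}.$$
The largest eigenvalue of this matrix is $\max_v v^*\mathbf Kv/(\|v\|^2+\|Gv\|^2)$. The resolvent is a Laplace transform of $e^{-tB}$, so its norm is at most $1/r$. This proves the first inequality. The second is immediate.

For the third, choose a basis with $Jv_j=\mathrm iy_j\mathbf Kv_j$, $y_j\in\mathbb R$ and $v_j^*\mathbf Kv_k=\delta_{jk}$. Then $R=\sum_jv_jv_j^*/(1+\mathrm i\theta y_j)$. Since $R$ is real,
$$\operatorname{tr}R=\sum_j\frac{\|v_j\|^2}{1+\theta^2y_j^2},\qquad\operatorname{tr}(\mathbf KR)=\sum_j\frac1{1+\theta^2y_j^2}.$$
The claim follows because $T_\infty\|v_j\|^2\ge1$ for every $j$. □

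It remains to bound $\mathbb P(T_a<1-\varepsilon)$.

### Appendix B.2. Two Probabilistic Estimates

**Lemma A4.** *Fix $\theta>0$, and write $A=A_\theta$, $s=s(\theta)$ and $R=(\mathbf K+\theta J)^{-1}$. If $s\le\delta d$ or $\operatorname{tr}A^2\le\delta s$, then*
$$\mathbb P\big(\operatorname{tr}(\mathbf KR)<(1-\varepsilon)\operatorname{tr}R\big)\le\exp(-c_0\delta d\max\{1,s/N\}).$$

**Proof.** The matrix $R_0=(I+\theta J)^{-1}$ is normal. It satisfies $R_0^\top R_0=A$ and $R_0=A+\Omega$ with $\Omega$ skew. In particular, $\|A\|_F^2+\|\Omega\|_F^2=s$. Put
$$f=\operatorname{tr}(\mathbf XR),\qquad \tau=\operatorname{tr}(\mathbf XA\mathbf XA)=\|R_0\mathbf XR_0\|_F^2 .$$
We have $R=R_0-R_0\mathbf XR_0+R_0\mathbf XR_0\mathbf XR$, $\operatorname{tr}(\mathbf XA\mathbf X\Omega)=0$ and $\|R\|_F\le\kappa\sqrt s$. Therefore
$$f\ge\operatorname{tr}(\mathbf XR_0)-\tau-\operatorname{tr}(\mathbf X\Omega\mathbf X\Omega)-\kappa^3\sqrt{s\tau}. \tag{A4}$$

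The law of the traceless symmetric matrix $X$ is orthogonally invariant, so
$$\mathbb E[X_{ij}X_{kl}]=\nu\Big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\frac2d\delta_{ij}\delta_{kl}\Big),\qquad\nu=\frac{\operatorname{tr}X^2}{d^2+d-2}\le\frac{\kappa^2}d .$$
For a real matrix $Z$ with $d\times d$ blocks $Z_{jk}$, let $\hat Z=(\operatorname{tr}Z_{jk})_{jk}$. Then
$$\mathbb E\operatorname{tr}(\mathbf XZ\mathbf XZ)=\nu\Big(\operatorname{tr}\hat Z^2+\sum_{j,k}\operatorname{tr}(Z_{jk}^\top Z_{kj})-\frac2d\operatorname{tr}Z^2\Big)\le\nu\big(\operatorname{tr}\hat Z^2+2\|Z\|_F^2\big).$$
Since $\hat\Omega$ is skew, $\operatorname{tr}\hat\Omega^2\le0$. Hence $\mathbb E\operatorname{tr}(\mathbf X\Omega\mathbf X\Omega)\le2\kappa^2s/d\le\kappa^2\delta s$.

Since $\hat A\succeq0$ has trace $s$, we get $\mathbb E\tau\le\kappa^2s(s+2)/d$. We also have the deterministic bound $\tau\le\kappa^2\operatorname{tr}A^2$. Under either hypothesis, $\mathbb E\tau\le2\kappa^2\delta s$.

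The first term on the right of Equation (A4) has mean zero, so
$$\mathbb Ef\ge-3\kappa^2\delta s-\sqrt{2\delta}\,\kappa^4s\ge-5\kappa^4\sqrt\delta\,s=-\frac{\varepsilon s}{2\kappa}.$$
Apply Lemma A2 with $L=\kappa$ and $u=\varepsilon/(2\kappa)$. Outside an event of the stated probability, $f\ge-\varepsilon s/\kappa\ge-\varepsilon\operatorname{tr}R$. □

**Lemma A5.** *If $a^2\|Jv\|^2\le\varepsilon\|v\|^2/2$ on a fixed real subspace of dimension $k\ge1$, then*
$$\mathbb P(T_a<1-\varepsilon)\le\exp(-c_0\delta d\max\{1,k/N\}).$$

**Proof.** Let $Z$ be the orthogonal projection onto the subspace. The function $\operatorname{tr}(\mathbf XZ)$ has mean zero. By Equation (A3), we may apply Equation (A1) with $L_f=2\kappa\min\{k,\sqrt{Nk}\}$. Thus $\operatorname{tr}(\mathbf XZ)\ge-\varepsilon k/2$ outside an event of the stated probability. In that case, some unit vector of the subspace has $v^\top\mathbf Kv\ge1-\varepsilon/2$. Taking $y=0$ gives $T_a\ge(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$. □

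### Appendix B.3. Choice of the Scale

We derive two bounds on $\mathbb P(T_a<1-\varepsilon)$.

First, if $\dim\ker J\ge\delta d$, apply Lemma A5 to the kernel. Otherwise, $s(\theta)$ decreases continuously from $Nd$ to a limit below $\delta d$, and we apply Lemma A4 where $s(\theta)=\delta d$. In both cases, the probability is at most $\exp(-c_0\delta^2d^2/\min\{N,d\})$.

Second, let $a<\infty$ and choose $\theta^2=4(1+a^2)/(\varepsilon\delta)$. Since $\|J\|\le1$,
$$s=s(\theta)\ge\frac{\varepsilon\delta Nd}{5(1+a^2)}.$$
If $\operatorname{tr}A_\theta^2\le\delta s$, apply Lemma A4. Otherwise, let $k$ be the number of eigenvalues of $A_\theta$ above $\delta/2$. From $\delta s<\operatorname{tr}A_\theta^2\le k+\delta s/2$, we get $k>\delta s/2$. On the span of the corresponding eigenvectors, $\theta^2\|Jv\|^2\le2\|v\|^2/\delta$, so Lemma A5 applies. In both cases, the probability is at most $\exp(-c_1d^2/(1+a^2))$.

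The smaller of the two bounds and Lemma A3 prove Theorem 1. □

### Appendix B.4. Proof of Corollary 1

We work on the event $T_\infty\ge1/2$. The whitened drift matrix of Equation (4) is
$$B'=\begin{pmatrix}-\alpha\mathbf H^{1/2}J\mathbf H^{1/2}&-\mathbf H^{1/2}\\ \mathbf H^{1/2}&\gamma I+J'\end{pmatrix}.$$
Its eigenvalues have mean $\gamma/2$, so $r\le\gamma/2$.

Let $v$ be a unit vector with $(J+\mathrm iy\mathbf K)v=0$. Put $G=-\alpha(J+\mathrm iy\mathbf K)$ and $\Psi=(\gamma I+J'-\mathrm i\alpha y)^{-1}$, so that $\operatorname{Re}\Psi=\gamma\Psi^*\Psi$. The upper-left block of $(B'-\mathrm i\alpha y)^{-1}$ is $\mathbf K^{1/2}(G+\Psi)^{-1}\mathbf K^{1/2}$. For $z=(G+\Psi)u$, the identity $v^*G=0$ gives
$$\operatorname{Re}\big(z^*(G+\Psi)^{-1}z\big)=\gamma\|\Psi u\|^2\ge\gamma|v^*\Psi u|^2=\gamma|v^*z|^2 .$$
Hence $1/r\ge\gamma\,v^*\mathbf Kv$, and so $1/r\ge\gamma T_\infty$. Multiplying the two bounds on $r$ yields $r^2\le1/(2T_\infty)\le1=\lambda_{\rm H}$. The general case follows by rescaling time, $\gamma$, $\alpha$ and $J'$. □

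## Appendix C. Proof of Theorem 2

Again we fix one pair, and write $S=\alpha J$ and $m=m(S)$. We keep $s(\theta)$ and $\delta$ from Appendix B, with $\varepsilon=1/2$. We do not rescale $H$, so $1\le\lambda_{\rm H}\le2$. Define
$$g(t)=\operatorname{tr}(B+t)^{-1}=\operatorname{tr}\big[\mathbf K(t\mathbf K+I+S)^{-1}\big].$$

### Appendix C.1. A Trace Inequality for the Gap

We claim that for $Y\ge2\kappa$ and $0\le t\le Y$,
$$m(t+m)\,g(t)\le5Y\operatorname{tr}(Y\mathbf K+S)^{-1}. \tag{A5}$$
Let $x_j+\mathrm iy_j$ be the eigenvalues of $B$, so that $m\le x_j\le\kappa$. Since $Y\mathbf K\succeq2I$, Lemma A1 gives
$$\log\frac{\det(Y\mathbf K+I+S)}{\det(Y\mathbf K-I+S)}=\int_{-1}^1\operatorname{tr}(Y\mathbf K+uI+S)^{-1}du\le4\operatorname{tr}(Y\mathbf K+S)^{-1}.$$
Transposing the matrix in the denominator shows that the left side equals
$$\log\frac{\det(Y+B)}{\det(Y-B)}=\sum_j\frac12\log\frac{(Y+x_j)^2+y_j^2}{(Y-x_j)^2+y_j^2}\ge\sum_j\frac{2Yx_j}{(Y+x_j)^2+y_j^2}.$$
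Moreover, $t\le Y$ and $x_j\le Y/2$ imply
$$\frac{Yx_j}{(Y+x_j)^2+y_j^2}\ge\frac{Yx_j}{(Y+x_j)^2}\cdot\frac{(t+x_j)^2}{(t+x_j)^2+y_j^2}\ge\frac{4m(t+m)}{9Y}\cdot\frac{t+x_j}{(t+x_j)^2+y_j^2}.$$
The last fractions sum to $g(t)$, which proves Equation (A5).

### Appendix C.2. The Case of Few Low Frequencies

Suppose $s(\alpha/(2\kappa))\le\delta d$. Choose $\theta\in(0,\alpha/(2\kappa)]$ with $s(\theta)=\delta d$, and set $Y=\lambda_{\rm H}\alpha/\theta\ge2\kappa$. We apply Lemma A4 to $\lambda_{\rm H}K$ and then use Lemma A1. Except with probability $\exp(-c_0\delta^2d^2/N)$,
$$\operatorname{tr}(Y\mathbf K+S)^{-1}\le4\operatorname{tr}\big[\mathbf K(Y\mathbf K+S)^{-1}\big]\le6g(Y).$$
Equation (A5) with $t=Y$ gives $m\le30\le20\kappa^{3/4}$.

### Appendix C.3. A Bound Valid for Every Pair

Let $k=d/2$, which we may assume is at least $\kappa$. Define
$$P_j=\sum_{i\le j}q_iq_i^\top,\quad R_j(t)=(I+t\mathbf P_j+S)^{-1},\quad\mathbf q=I_N\otimes q_k,\quad G(t)=\mathbf q^\top R_{k-1}(t)\mathbf q .$$
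Put $t_0=\sqrt\kappa$, $f_1=\operatorname{tr}R_k(\kappa)$ and $f_2=\operatorname{tr}[\mathbf P_kR_k(t_0)]$. We first show that
$$\mathbb Ef_1\le5t_0\,\mathbb Ef_2 . \tag{A6}$$

The resolvent identity gives
$$R_{k-1}-R_k=tR_k\mathbf q\mathbf q^\top R_{k-1},\qquad R_k\mathbf q=R_{k-1}\mathbf q\,(I+tG)^{-1}.$$
By Lemma A1, $\|R_{k-1}\mathbf q\|_F^2$ and $\|\mathbf q^\top R_{k-1}\|_F^2$ are at most $\operatorname{tr}G$. Also $\|(I+tG)^{-1}\|\le1$. Hence $\|R_k-R_{k-1}\|_1\le t\operatorname{tr}G$. Given $q_1,\dots,q_{k-1}$, the projections $q_iq_i^\top$ with $i\ge k$ are identically distributed. Therefore
$$\mathbb E\operatorname{tr}[(I-\mathbf P_k)R_k(\kappa)]\le(k+\kappa)\,\mathbb E\operatorname{tr}G(\kappa)\le2k\,\mathbb E\operatorname{tr}G(\kappa). \tag{A7}$$

Let $Z=\operatorname{Re}G(\kappa)$. Lemma A1 gives $0\preceq Z\preceq I$ and $t_0\operatorname{Re}G(t_0)\succeq Z$, and thus
$$t_0\operatorname{Re}\big(\mathbf q^\top R_k(t_0)\mathbf q\big)=I-\operatorname{Re}(I+t_0G(t_0))^{-1}\succeq I-(I+Z)^{-1}\succeq Z/2 .$$
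By symmetry among $q_1,\dots,q_k$, this yields $k\,\mathbb E\operatorname{tr}G(\kappa)\le2t_0\mathbb Ef_2$. Lemma A1 also gives $\operatorname{tr}[\mathbf P_kR_k(\kappa)]\le t_0f_2$. Together with Equation (A7), these bounds prove Equation (A6).

Since $f_1\ge s(\alpha)/(1+\kappa)$, both means in Equation (A6) are at least a $\kappa$-dependent multiple of $s(\alpha)$. Lemma A2 with $L=1+\kappa$ shows that $f_1\le\frac43\mathbb Ef_1$ and $f_2\ge\frac23\mathbb Ef_2$, except with probability
$$2\exp\big(-c(\kappa)\,d\max\{1,s(\alpha)/N\}\big), \tag{A8}$$
where $c(\kappa)>0$. On this event, $f_1\le10t_0f_2$.

We have $K=P_k+\kappa^{-1}(I-P_k)$, so Lemma A1 gives $\operatorname{tr}(2\kappa\mathbf K+S)^{-1}\le2f_1$ and $g(t_0)\ge f_2/2$. Equation (A5) with $Y=2\kappa$ and $t=t_0$ now yields $m^2\le400\kappa^{3/2}$.

Finally, $s(\alpha)\ge Nd/(1+a^2)$, so the exponent in Equation (A8) is always of order at least $d^2/\min\{d,1+a^2\}$. An exponent of order $d^2/N$ comes from Appendix C.2 when its hypothesis holds. When it fails, $s(\alpha)\ge s(\alpha/(2\kappa))/(4\kappa^2)\ge\delta d/(4\kappa^2)$, and Equation (A8) supplies that exponent. A union bound over the list completes the proof. □

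## Appendix D. Proof of Theorem 3

We rescale time so that $\lambda_1=1$. For $C$ large enough, the hypothesis ensures $\ell\le\zeta d/\kappa$ and $N\ge2n_0/\zeta$. In particular, $Y_N\ge1+N/n_0\ge2/\zeta$. We also have $p\ge2$ and $n_0\ge1/\zeta$.

The matrix $\Gamma_j=D_jH$ commutes with $H$. Its eigenvalue on $q_i$ is $\lambda_iY_j$ for $i\le d-\ell$ and $y_0$ otherwise. Thus $I\preceq\Gamma_j\preceq\kappa Y_NI$.

### Appendix D.1. Average Curvature at Each Frequency

For $y\in\mathbb R$, set
$$E_j=\Gamma_j(\Gamma_j^2+y^2)^{-1},\qquad\omega_i=\sum_{j=1}^Nq_i^\top E_jq_i,\qquad\bar\omega=\frac1d\sum_i\omega_i .$$

**Lemma A6.** *Let $r_0=(1-5\zeta)\lambda_{\rm A}$. For every $y$,*
$$\frac1d\sum_i\lambda_i\omega_i\ge r_0\bar\omega,\qquad\max_j\|E_j\|\le\frac{6\kappa\bar\omega}{n_0}.$$

**Proof.** We may take $y\ge0$. The stored directions have equal weights, and their mean eigenvalue is at least $\lambda_{\rm A}$. Write $Y(t)=(1+t/(pn_0))^p$.

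Suppose $y\le y_0$. Each unstored direction has $\omega_i\le\int_0^\infty Y(t)^{-1}dt\le2n_0$. The stored directions have total weight at least $\ell N/(2y_0)\ge2n_0d/\zeta$. The weighted mean of the eigenvalues is therefore at least $\lambda_{\rm A}/(1+\zeta)\ge r_0$.

Suppose $y>y_0$, and let $i\le d-\ell$. The logarithm of $x/(x^2+y^2)$ is $1$-Lipschitz in $\log x$, and $\log Y(t)$ is $1/n_0$-Lipschitz in $t$. Hence $\omega_i$ is within a factor $e^\zeta$ of
$$\int_0^N\frac{\lambda_iY(t)\,dt}{\lambda_i^2Y(t)^2+y^2}=n_0y^{1/p-1}\lambda_i^{-1/p}\Big[h\Big(\frac{\lambda_iY_N}y\Big)-h\Big(\frac{\lambda_i}y\Big)\Big],\qquad h(x)=\int_0^x\frac{u^{1/p}\,du}{1+u^2}.$$
Here $e^{-\zeta}\le\lambda_i^{-1/p}\le1$. For $x=\lambda_i/y$, we have $2x/\zeta\le\min\{1,xY_N\}$. Since $1\le1+u^2\le2$ on $[0,1]$, it follows that $h(x)\le\zeta h(2x/\zeta)\le\zeta h(xY_N)$. Therefore
$$e^{-2\zeta}(1-\zeta)\tilde\omega_i\le\omega_i\le e^\zeta\tilde\omega_i,\qquad\tilde\omega_i=n_0y^{1/p-1}h(\lambda_iY_N/y).$$
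The $\tilde\omega_i$ are nondecreasing in $i$. By Chebyshev's sum inequality, the $\omega$-weighted mean of the unstored eigenvalues is at least
$$(1-4\zeta)\frac1{d-\ell}\sum_{i\le d-\ell}\lambda_i\ge(1-4\zeta)\Big(\lambda_{\rm A}-\frac{\kappa\ell}d\Big)\ge r_0 .$$
This proves the first inequality.

For the second, the eigenvalue of $E_j$ on a stored direction occurs $\ell N\ge n_0d$ times in the sum $d\bar\omega$. Now consider its eigenvalue on an unstored direction. By the Lipschitz bounds above, it is at most $e\kappa$ times every unstored eigenvalue of every $E_{j'}$ with $|j'-j|\le n_0$. There are at least $n_0d/2$ such terms, and $2e<6$. □

### Appendix D.2. Curvature on Narrow Frequency Windows

Let $W=\mathbf H^{1/2}\tilde J\mathbf H^{1/2}$. Its blocks are $\operatorname{sgn}(j-k)G_j^\top G_k$, where $G_j=\Pi_j\Gamma_j^{1/2}$. Thus $\|W\|\le N\kappa Y_N$. Put $\eta=\zeta/(6\kappa N)$ and $r_1=r_0-2\zeta$.

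**Lemma A7.** *With probability at least $1-1/d$, the inequality $w^*\mathbf Hw\ge r_1\|w\|^2$ holds on the spectral subspace of $-\mathrm iW$ for every interval of length $\eta$.*

**Proof.** *Step 1: A unitary recursion.* Fix $y\in\mathbb R$, and suppose $(W-\mathrm iy)w=\xi$. Define
$$\phi_j=\sum_{k\le j}G_kw_k-\sum_{k>j}G_kw_k .$$
Then $(Ww)_j=G_j^\top\phi_{j-1}+\Gamma_jw_j$ and $\phi_j=\phi_{j-1}+2G_jw_j$. Solving for $w_j$ gives
$$w_j=(\Gamma_j-\mathrm iy)^{-1}(\xi_j-G_j^\top\phi_{j-1}),\qquad\phi_j=V_j\phi_{j-1}+2G_j(\Gamma_j-\mathrm iy)^{-1}\xi_j,$$
where $V_j=-\Pi_j(\Gamma_j+\mathrm iy)(\Gamma_j-\mathrm iy)^{-1}\Pi_j^\top$ is unitary.

Put $O_1=I$ and $O_j=V_{j-1}\cdots V_1$. Define $L_y:\mathbb C^d\to\mathbb C^{Nd}$ by
$$(L_y\phi)_j=-(\Gamma_j-\mathrm iy)^{-1}G_j^\top O_j\phi .$$
Since $\Gamma_j\succeq I$, both $(\Gamma_j-\mathrm iy)^{-1}$ and $\Gamma_j^{1/2}(\Gamma_j-\mathrm iy)^{-1}$ are contractions. Hence $\|w_j-(L_y\phi_0)_j\|\le2\sum_k\|\xi_k\|$, and
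$$\|w-L_y\phi_0\|\le2N\|\xi\|. \tag{A9}$$

*Step 2: Concentration.* With $\rho=r_0-\zeta\in[0,\kappa]$,
$$L_y^*(\mathbf H-\rho)L_y=\sum_jZ_j,\qquad Z_j=O_j^*\Pi_j(H-\rho)E_j\Pi_j^\top O_j .$$
Averaging over the signs and then over the shift gives $\mathbb E[\Pi_jM\Pi_j^\top]=(\operatorname{tr}M/d)I$ for every fixed $M$. The unitary matrix $O_j$ depends only on $\Pi_1,\dots,\Pi_{j-1}$. Lemma A6 therefore yields
$$\sum_j\mathbb E_{j-1}Z_j\succeq\zeta\bar\omega I,\qquad\|Z_j\|\le\frac{6\kappa^2\bar\omega}{n_0},\qquad\sum_j\mathbb E_{j-1}Z_j^2\preceq\frac{6\kappa^3\bar\omega^2}{n_0}I .$$
Apply Equation (A2) to $\Delta_j=\mathbb E_{j-1}Z_j-Z_j$ with $t=\zeta\bar\omega$. Except with probability $d\exp(-\zeta^2n_0/(14\kappa^3))$,
$$L_y^*(\mathbf H-\rho)L_y\succeq0 . \tag{A10}$$

*Step 3: All frequencies.* There are at most $(Nd)^{3p}$ points $y\in\eta\mathbb Z$ with $|y|\le N\kappa Y_N+\eta$, and $p\le2\kappa/\zeta$. For $C_0$ large enough, Equation (A10) holds at all of them with probability at least $1-1/d$.

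A unit vector $w$ in a spectral window of length $\eta$ satisfies $\|(W-\mathrm iy)w\|\le\eta$ at one of these points. Equations (A9) and (A10) give
$$w^*(\mathbf H-\rho)w\ge-2\kappa N\eta\,(2+2N\eta)\ge-\zeta .\qquad\square$$

### Appendix D.3. Convergence at Finite Strength

We work on the event of Lemma A7, in an orthonormal basis in which $W=\operatorname{diag}(\mathrm iy_j)$. Define
$$\bar H_{jk}=(1-|y_j-y_k|/\eta)_+\,\mathbf H_{jk}.$$
This matrix is the average, over translations of a partition of $\mathbb R$ into intervals of length $\eta$, of the corresponding block-diagonal part of $\mathbf H$. Lemma A7 therefore gives $\bar H\succeq r_1I$.

Let $Z_{jk}=(\bar H-\mathbf H)_{jk}/(\mathrm i(y_k-y_j))$, with $Z_{jk}=0$ if $y_j=y_k$. Then $Z$ is Hermitian, $ZW-WZ=\bar H-\mathbf H$, and $\|Z\|\le\|\mathbf H\|_F/\eta\le\kappa\sqrt{Nd}/\eta$. Set
$$\alpha_0=\frac{4\kappa^2\sqrt{Nd}}{\zeta\eta},\qquad B_0=\mathbf H+\alpha_0W,\qquad\Phi=I+\frac{2Z}{\alpha_0},\qquad\sigma=\frac\zeta{2\kappa}.$$
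We have $\|\Phi-I\|\le\sigma$, and
$$\Phi B_0+B_0^*\Phi=2\bar H+\frac2{\alpha_0}(Z\mathbf H+\mathbf HZ)\succeq2(r_1-\kappa\sigma)I\succeq2(r_1-\zeta)\Phi .$$
Grönwall's inequality for $w^*\Phi w$ along $\dot w=-B_0w$ gives
$$\|e^{-tB_0}\|\le\sqrt{\frac{1+\sigma}{1-\sigma}}\;e^{-(r_1-\zeta)t}\le(1+\zeta)\,e^{-(r_0-3\zeta)t}. \tag{A11}$$

### Appendix D.4. Rounding and Memory

By Equation (5),
$$F_j=\Pi_j\Big[\sqrt{Y_j}\,I+\sum_{i>d-\ell}\big(\sqrt{y_0/\lambda_i}-\sqrt{Y_j}\big)q_iq_i^\top\Big].$$
The entries of $\tilde J$ are thus polynomials of bounded degree, with $(Nd)^{\mathcal O(1)}$ terms, in $\sqrt{Y_j}$, $\sqrt{y_0/\lambda_i}$ and the entries of the stored $q_i$. These numbers and $\alpha_0$ are at most $(Nd)^{\mathcal O(p)}$. Rounding each stored number to $\mathcal O(p\log(Nd))$ bits therefore changes $B_0$ by at most $\zeta/2$ in norm. Equation (6) remains exactly skew, since it is skew for any real $F_j$.

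By Duhamel's formula, Grönwall's inequality and Equation (A11), the rounded drift matrix $B$ satisfies
$$\|e^{-tB}\|\le(1+\zeta)\,e^{-(r_0-4\zeta)t}.$$
Since $r_0-4\zeta\ge(1-9\zeta)\lambda_{\rm A}$, this proves Equation (7).

Divide the rounded $\tilde J$ by $2N\kappa Y_N$ to obtain $\|J\|\le1$, and take $\alpha=2N\kappa Y_N\alpha_0\le(Nd)^{\mathcal O(p)}$. Only the stored eigenvectors depend on $Q$. Hence $b=\mathcal O(\ell dp\log(Nd))$, which gives the stated bound. The signs, shifts and scales need $\mathcal O(b+Nd)$ further bits. This proves Theorem 3. □

For Remark 2, take $D_j=I$. Then $\omega_i=N\lambda_i^{-1}\cdot\lambda_i^2/(\lambda_i^2+y^2)$, and the last factor is nondecreasing in $i$. Chebyshev's sum inequality gives the first claim of Lemma A6 with $r_0=\lambda_{\rm H}$. The second holds because $\|E_j\|\le\kappa\bar\omega/N$. Appendices D.2 and D.3 then apply unchanged, and $\tilde J$ does not depend on $Q$.
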